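# Tipping States of Competitive Diffusion with Party-Specific Weights: PLS-Complete for Two Parties, Frege-Complete for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** When competing parties spread through a social network that has several equilibria, the outcome is decided at some state between them. We study the search for such states in undirected networks where each party has its own nonnegative edge weights, written in binary, and ties are broken in a fixed way. These networks form a fragment of the ChoiceGAPs of Serra, Spezzano and Subrahmanian. We call a state *tipping* if its profitable moves split into two camps such that any two moves from opposite camps, made together, fail to raise the potential of the game. This condition is local and easy to check, and some state satisfies it whenever there are two equilibria. We determine the complexity of finding a tipping state when two equilibria are given. For two parties the problem is PLS-complete. For three or more it is complete for the class of total search problems associated with Frege proofs, which contains PLS, PPA and PPP. Hardness holds even if the network has exactly two equilibria. From four parties on, it holds even if all parties share the same edge weights.

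## 1. Introduction

Models of competitive diffusion rarely predict a single outcome. If people benefit from agreeing with their friends, the same electorate can settle on one party or another, depending on who changes their mind first. Serra, Spezzano and Subrahmanian [2014] respond by reporting the range of a quantity over all equilibria. For their two-party programs with independent diffusion processes, called VIC₂ programs, all equilibria lie between two extremal ones. They prove that it is NP-hard to decide whether there is a further equilibrium, and that with three parties even deciding existence is NP-hard.

A range tells us what can happen, but not where the contest is decided. A third equilibrium need not exist. In undirected networks, however, two equilibria always come with a *tipping state*, at which two camps of dissatisfied voters pull against each other. We ask how hard it is to find one.

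Finding an equilibrium of these networks is a local search problem, so it belongs to PLS. With two parties, we show that finding a tipping state is PLS-complete. With three parties and party-specific weights, it is complete for a class that we call FREGE. This class contains local search (PLS), parity arguments (PPA) and pigeonhole arguments (PPP). Its complete problems in the literature known to us all take a circuit or a machine as input. Ours takes a weighted graph and two of its equilibria.

Section 2 gives an example, and Section 3 defines tipping states. Section 4 states the main results. The reduction for three parties has two stages: Section 5 converts any problem in FREGE into a system of tokens, and Section 6 builds a network that manipulates them. Sections 7 and 8 discuss related work and open cases. The proofs are in the Appendix.

## 2. A Simple Motivating Example

Ann and Bob are friends. Ann receives utility 1 for supporting Red, and Bob receives 1 for supporting Blue. Each receives 3 more if they agree. The equilibria are "both Red" and "both Blue".

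Suppose Ann supports Red and Bob supports Blue. Either of them gains 2 by giving in, and whoever does so first determines the outcome. If both give in at once, they still disagree and are worse off than before. This is a tipping state. In a larger network each camp may contain many moves, and every profitable move must belong to one of the camps.

## 3. Coordination Networks and Tipping States

### 3.1 Networks

**Definition 3.1 (Coordination network).** A network with parties $0,\dots,m-1$ consists of:

1. a vertex set $V=\{0,\dots,n-1\}$;
2. an integer bias $\beta_v^\alpha$ for each vertex $v$ and party $\alpha$;
3. an integer weight $w^\alpha_{uv}=w^\alpha_{vu}\ge 0$ for all $u\ne v$ and each party $\alpha$.

All numbers are written in binary. The network is *uniform* if the weights do not depend on $\alpha$. □

A *state* $S$ assigns a party to each vertex. The utility of party $\alpha$ to vertex $v$, and the *potential* of $S$, are

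$$U(S,v,\alpha)=\beta_v^\alpha+\sum_{u\neq v:\,S(u)=\alpha}w^\alpha_{uv},\qquad 
\Phi(S)=\sum_v\beta_v^{S(v)}+\sum_{u<v:\,S(u)=S(v)}w_{uv}^{S(v)}.$$

A *move* changes the party of one vertex, and two states are *adjacent* if they differ by a move. The mover's gain equals the change in $\Phi$. A move is *profitable* if this gain is positive. An *equilibrium* is a state with no profitable move.

We always break ties by multiplying all numbers by $m^n$ and adding $\alpha m^v$ to $\beta_v^\alpha$. This preserves strict comparisons and makes $\Phi$ injective.

These networks are VIC$_m$ programs in the sense of Serra et al. Shift the biases to be at least 1, let $Z$ bound all utilities, and take the rules

$$\begin{aligned}
util_\alpha(v):\Big(\beta_v^\alpha+\sum_{u\ne v} w^\alpha_{uv}X_u\Big)/Z&\ \leftarrow\ \bigwedge_{u\ne v} on_\alpha(u):X_u,\\
on_\alpha(Y):1&\ \leftarrow\ dec_\alpha(Y):1/Z,\\
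dec_0(Y),\dots,dec_{m-1}(Y)&\ \hookleftarrow\ util_0(Y),\dots,util_{m-1}(Y).
\end{aligned}$$

In the least model induced by $S$, the atom $util_\alpha(v)$ has value $U(S,v,\alpha)/Z$. Our equilibria are therefore the states that represent their strong equilibria. We need no further logic programming.

### 3.2 Tipping States

**Definition 3.2 (Tipping state).** Two profitable moves at $S$ *clash* if they belong to different vertices and making both does not increase $\Phi$. The state $S$ is *tipping* if its profitable moves can be partitioned into two nonempty camps so that each move in one camp clashes with each move in the other. □

Equivalently, the graph joining profitable moves that do not clash has at least two components. This can be checked in polynomial time.

**Proposition 3.3 (Existence).** *Every network with two distinct equilibria has a tipping state. The state and its camps can be chosen so that two sequences of profitable moves that start in opposite camps never meet again.*

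Just as a local optimum need not be global, an arbitrary tipping state need not have this last property. We ask only for the local condition.

**Definition 3.4.** $\text{TIPPING}_m$ is the following problem: given a network with $m$ parties and two distinct equilibria, find a tipping state. □

## 4. Complexity of Tipping

We use polynomial-time many-one reductions between total search problems. For PLS, PPA and PPP see Johnson et al. [1988] and Papadimitriou [1994].

The class we need is defined by questioning an unreliable source about long computations. A *query* is a triple $(C,w,t)$, where $C$ is a circuit with $|w|$ inputs and outputs and $t$ is written in binary. Its answer $A(C,w,t)$ is a string of length $|w|$, claimed to be the $t$-th iterate of $C$ on $w$. A finite list of answers is *consistent* if repeated queries have equal answers and the listed answers violate no instance of

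$$A(C,w,0)=w,\qquad A(C,w,t+1)=C(A(C,w,t)).$$

**Definition 4.1 (FREGE).** A total NP search problem is in FREGE if some polynomial-time algorithm, asking such queries adaptively, outputs a solution whenever the answers it receives are consistent. □

This is Thapen's class of problems solvable over the axioms for PSPACE computations, with a circuit describing one step of a computation.

**Fact 4.2** [Thapen 2024, Proposition 5.7, Theorems 5.9 and 5.10, Section 9]. *FREGE contains PLS, PPA and PPP. The Frege consistency problem of Beckmann and Buss [2017] is complete for it.*

Our two main results follow. Their proofs do not use Fact 4.2.

**Theorem 4.3 (Two parties).** *$\text{TIPPING}_2$ is PLS-complete. Hardness holds for uniform networks with exactly two equilibria.*

**Theorem 4.4 (Three or more parties).** *For every $m\ge3$, $\text{TIPPING}_m$ is FREGE-complete. Hardness holds for networks with exactly two equilibria. For $m\ge4$ these networks can also be taken to be uniform.*

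In the hard instances the input lists every equilibrium, so every range query is easy. Fact 4.2 and the randomized reduction of factoring to PPA [Jeřábek 2016] give the following consequence.

**Corollary 4.5.** *$\text{TIPPING}_3$ is hard for PLS, PPA and PPP. Unless $\mathrm{PPA}\cup\mathrm{PPP}\subseteq\mathrm{PLS}$, it reduces neither to $\text{TIPPING}_2$ nor to finding an equilibrium of a coordination network with any number of parties. A polynomial-time algorithm for it would factor integers in randomized polynomial time.*

## 5. From Computations to Tokens

Fix an instance of a problem in FREGE. All objects in this section are strings of polynomial length. All sets, relations and maps are computable in polynomial time from the instance. An object *yields a solution* if a solution of the instance can be computed from it in polynomial time.

The first step produces a forest with two trees, together with a false claim that any two nodes can be joined by repeatedly inserting midpoints.

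**Lemma 5.1 (Forest).** *There is a forest with two roots $o_0,o_1$, a parent map $p$ fixing the roots, and a depth function $h$. Call a pair of nodes a* link *if they are equal or one is the parent of the other. There are also a symmetric integer rank $\rho\ge0$, vanishing exactly on links, and a midpoint map $\mu$, such that every pair with $\rho(u,v)>0$ either yields a solution or satisfies*

$$\rho(u,\mu(u,v))<\rho(u,v)\quad\text{and}\quad\rho(\mu(u,v),v)<\rho(u,v).\tag{1}$$

The second step attaches a clock to the nodes.

**Lemma 5.2 (Tokens).** *There are an integer $N\ge3$ and a set of tokens. Each token has a* time *in $\{1,\dots,N\}$ and a* part*, which is its time modulo 3. There are a symmetric* compatibility *relation between tokens of different parts, and maps $\mathrm{succ}(x)$ and $\mathrm{med}(x,y)$, defined for every token $x$ and string $y$. For a token $x$ of time $t$ and part $i$, the following hold.*

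- **(T1)** *$\mathrm{succ}(x)$ and $\mathrm{med}(x,y)$ are tokens compatible with $x$. Their times are $t+1$ and $t+2$, each reduced by 3 if it exceeds $N$. Moreover, $\mathrm{succ}(x)$ is compatible with $\mathrm{med}(x,\mathrm{succ}(x))$.*
- **(T2)** *Every later token of part $i+2$ that is compatible with $x$ is compatible with $\mathrm{succ}(x)$.*
- **(T3)** *If $y$ is a later token of part $i+1$ compatible with $x$, then $y$ is compatible with $\mathrm{med}(x,y)$, or $(x,y)$ yields a solution.*
- **(T4)** *There are tokens of times 1, 2 and 3. A token of time at most 2 is compatible with every token of another part.*
- **(T5)** *Exactly two tokens have time $N$. If $t=N-1$, the only later token compatible with $x$ is $\mathrm{succ}(x)$.*

## 6. The Network for Three Parties

The network has three *slots*, indexed modulo 3, each able to hold a token of its own part. One slot is active. The other two are loaded with later tokens, and one of them then takes over. The difficulty is to prevent unintended tipping states anywhere in the state space, including among states that encode nothing.

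### 6.1 Variables

Each variable is a vertex that is meant to use two or three of the parties. The *selector* $\sigma\in\{0,1,2\}$ names the *active* slot. Slot $j$ has the following Boolean variables:

- *data bits* $D_j$, which encode a token and include its time in binary;
- a *presence bit* $e_j$ and a *key* $K_j$;
- a *register bit* $c_{j,b}$ for each bit position $b$ of the time. We write $R_j=\sum_b2^bc_{j,b}$.

There is also a monotone circuit whose inputs are the data literals and the literals $\neg e_j$. Its outputs are

$$O_j=\bigwedge_{d\in D_j}(d\vee\neg d)\ \wedge\ \mathrm{Tok}_j(D_j)\ \wedge\ \bigwedge_{k\ne j}\big(\neg e_k\vee \mathrm{Comp}(D_j,D_k)\big).$$

Here $\mathrm{Tok}_j$ tests for a token of part $j$ and $\mathrm{Comp}$ tests compatibility, with negations pushed to the inputs. Each *gate* of this circuit is a variable. An AND gate has one or two inputs and is on or off. An OR gate has three values: 0 means off, and 1 and 2 mean on, *citing* its first or second input.

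Values have *requirements*:

- An AND gate that is on requires each input to be on (true).
- An OR gate that is on requires the input it cites to be on.
- $K_j=1$ requires $O_j$ to be on and $e_j=1$.
- $c_{j,b}=1$ requires $K_j=1$ and bit $b$ of the time in $D_j$ to be 1.

An assignment is *legal* if all requirements hold. In a legal assignment, a slot whose key is on holds a token of its part, and its register is at most that token's time. Its data are *locked*: by the first conjunct of $O_j$, changing one data bit violates a requirement. Two slots whose keys are on hold compatible tokens. A slot is *full* if its key is on and its register equals its token's time.

### 6.2 Preferences

Suppose $\sigma=i$. Each inactive slot has a *target*. If $R_i>0$ and $D_i$ is a token $x$ of part $i$, the targets of slots $i+1$ and $i+2$ are $\mathrm{succ}(x)$ and $\mathrm{med}(x,D_{i+1})$. Otherwise the targets are fixed tokens of the appropriate parts with times at most 3.

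A slot is *ready* if it is inactive and its data equal its target. It is *kept* if it is ready or its key is on. The *wanted* literals are the true data literals of kept slots, and the literals $\neg e_j$ of slots that are not kept. A gate is *wanted* if it evaluates to true when exactly the wanted literals are set to true.

Every variable other than $\sigma$ ranks its values strictly. Its favourite value is given below, and any remaining values are ranked in a fixed order.

| Group | Variables | Favourite value |
|---|---|---|
| 1 | data and register bits of slot $i$ | 0 |
| 2 | data of slot $i+1$ | as in the target |
| 3 | data of slot $i+2$ | as in the target |
| 4 | keys and the other register bits | 1 iff the slot is ready |
| 5 | presence bits | 1 iff the slot is kept |
| 6 | gates | on iff wanted; an OR gate cites its first wanted input |

Each ranking depends only on variables in earlier groups.

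### 6.3 Terms of the Potential

The potential is built from four types of integer-valued terms. We weight them so that states are compared **lexicographically**, in the order listed. Successive powers of a sufficiently large base achieve this with polynomially many bits. Square brackets denote indicators.

**Type 1.** A single term, equal to minus the number of vertices using a party not intended for them. A state is *proper* if this term is 0.

**Type 2.** For each gate in topological order, then each key, then each register bit, one term equal to minus the number of its violated requirements.

**Type 3.** The term $W=3R_\sigma-\sigma$. Every selector move changes $W$.

**Type 4.** Three blocks that enforce the preferences, one for each value $i$ of the selector. Block $i$ has its own Boolean vertices, called *sensors*, which form a monotone circuit.

- Its first sensor copies $[\sigma=i]$.
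- For each variable $v\ne\sigma$ and value $\alpha$, a *reader* is the AND of the first sensor and $[v=\alpha]$.
- All other sensors have only sensors as inputs. They compute bits $y_{v,\alpha},y'_{v,\alpha}$ whose sum, when $\sigma=i$, is the position of $\alpha$ in the ranking of $v$, with higher meaning better.

Monotone circuits suffice because there is a reader for every value. A constant 1 is a copy of the first sensor, and a constant 0 is omitted.

A sensor $g$ with inputs $a_1,\dots,a_d$ has the term

$$g\cdot\big(2(a_1+\dots+a_d)-2\theta+1\big),$$

where $\theta=d$ for AND and $\theta=1$ for OR. It is *correct* if $g=[a_1+\dots+a_d\ge\theta]$. Each variable $v\neq\sigma$ has the *force term*

$$\sum_\alpha (y_{v,\alpha}+y'_{v,\alpha})\,[v=\alpha].$$

The block begins with the term of its first sensor. Then, for each $v$ in group order, it lists the sensors computing the ranking of $v$ in topological order, the force term of $v$, and the readers of $v$. Thus each sensor first occurs in its own term, and within a block each $v\ne\sigma$ first occurs in its force term.

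### 6.4 Properties of the Network

**Lemma 6.1 (Realization).** *After inserting one-input gates and sensors, a potential with the stated lexicographic order on proper states, and with Type 1 dominant on all states, is realized by a three-party network. It is also realized by a uniform four-party network. Both can be constructed in polynomial time.*

Call a profitable move *universal* if it clashes with no profitable move. A state with a universal move is neither an equilibrium nor tipping. Call a state *regular* if it is proper and legal and all its sensors are correct.

**Lemma 6.2 (Irregular states).** *Every state that is not regular has a universal move.*

**Lemma 6.3 (Regular states).** *At a regular state, the profitable moves are the changes of a variable that keep the state proper and legal and are of one of two kinds:*

- major *moves, which increase $W$;*
- minor *moves, which leave $W$ unchanged and give the variable a value it prefers.*

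*Two profitable moves can clash only if*

- **(C1)** *one takes a value with a requirement that the other falsifies, or*
- **(C2)** *one moves the selector to a slot and the other switches off a register bit of that slot.*

Intuitively, (C2) occurs when a slot could take over but is also being erased. The next lemma provides a third move that connects the two, by working on another slot.

**Lemma 6.4 (Loading).** *Consider a regular state with active slot $i$. Let $H$ be a set of slots that are not ready and whose keys are on, with $i\in H$ if $R_i>0$. Suppose the tokens in $H$ and in the ready slots are pairwise compatible. Then one of the following holds.*

1. *Some minor move clashes with no minor move and changes no key or register bit of a slot in $H$.*
2. *Every inactive slot outside $H$ is ready and full, and every gate has its favourite value.*

Together, these lemmas give the hardness part of Theorem 4.4.

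**Proposition 6.5.** *The network has exactly two equilibria, and they can be computed in polynomial time. Every tipping state yields a solution.*

## 7. Related Work

Serra et al. [2014] introduced ChoiceGAPs and separated two parties from three for the existence of equilibria. Their programs allow directed influence and are more general than our networks. Apt and Simon [2013] study closely related games of product choice. The complexity of equilibria in undirected coordination games is treated by Cai and Daskalakis [2011], Lolakapuri et al. [2019] and Anagnostides et al. [2026], among others. Montanari and Saberi [2010] relate the speed of two-party diffusion to a potential barrier. Our concern is the search for the state at such a barrier, under a locally checkable condition.

Proposition 3.3 is a discrete form of the mountain pass principle [Ambrosetti and Rabinowitz 1973], and its argument is standard. The graph of non-clashing moves plays the role of the ascending link of Bestvina and Brady [1997]. Lewis and Pang [2009] give numerical methods for continuous mountain passes. Fearnley et al. [2020] classify the search for arbitrary stationary points, which stays within PLS.

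The class FREGE arose in bounded arithmetic. Its known complete problems include local improvement principles [Kołodziejczyk et al. 2011; Beckmann and Buss 2014], Frege consistency [Beckmann and Buss 2017] and the protocol problems of Thapen [2024].

Three ideas in our proofs come from earlier work. The uncrossing step for two parties adapts the monotonicity argument of Bienstock and Seymour [1991]. The contradiction behind Lemma 5.1 is the connectivity of the relative neighbourhood graph [Toussaint 1980]. Copies of a circuit that take turns, controlled by rapidly decreasing weights, go back to Krentel [1990] and Schäffer and Yannakakis [1991]. Their reductions exclude unintended local optima. Ours must also exclude unintended tipping states, which is the purpose of the third slot and of (T2) and (T3).

## 8. Conclusion

In undirected networks with party-specific weights, finding a tipping state between two given equilibria is PLS-complete for two parties and FREGE-complete for three or more. These are worst-case results, and the hard networks use exponentially large weights.

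For uniform networks we have settled every number of parties except three. That case is PLS-hard and lies in FREGE, but we have not determined its exact complexity. We also leave open networks of bounded degree, and two-party networks with negative weights.

## Appendix: Proofs

### A.1 Proof of Proposition 3.3

Let $E,E'$ be distinct equilibria. Choose a simple path of states from $E$ to $E'$ whose least potential $\lambda$ is as large as possible, and let $S$ attain this value. An equilibrium has higher potential than its neighbours, so $S$ is interior to the path.

Let $X$ be the component of $E$ among the states of potential greater than $\lambda$. By the choice of the path, $E'\notin X$. Hence the predecessor of $S$ is in $X$ and its successor is not. Split the profitable moves at $S$ according to whether they lead into $X$.

If two profitable moves do not clash, their results are adjacent to each other or to a common state of potential greater than $\lambda$. They therefore belong to the same camp, so $S$ is tipping. Further profitable moves never leave a component. □

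### A.2 Proof of Theorem 4.3

Identify a state with the set of supporters of party 1. Since the weights are nonnegative, $\Phi$ is supermodular:

$$\Phi(X\cap Y)+\Phi(X\cup Y)\ge\Phi(X)+\Phi(Y).$$

Equivalently, the gain from adding a vertex is nondecreasing in the set.

**Membership.** Starting from $\emptyset$, make profitable additions until none remains. By monotonicity of the gains, the result $E_-$ is an equilibrium contained in every equilibrium. Profitable removals from $V$ similarly give the greatest equilibrium $E_+$. There are two equilibria, so $E_-\subsetneq E_+$. Monotonicity also shows that profitable moves preserve the interval $E_-\subseteq S\subseteq E_+$.

A *route* is a sequence $E_-=S_0,\dots,S_k=E_+$ in this interval with $k\le n+2$ and $|S_{j+1}\setminus S_j|\le1$ for all $j$. One route is easy to construct. The *score* of a route is the increasing list of its potentials, padded to length $n+3$ with a number exceeding all potentials. Scores are compared lexicographically and can be encoded as integers of polynomial length. Apply the first available step below.

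1. If two consecutive sets are equal, delete one.
2. Suppose $S_j\not\subseteq S_{j+1}$. Then $0<j<k-1$. Supermodularity and injectivity give $\Phi(S_j\cap S_{j+1})>\Phi(S_j)$ or $\Phi(S_j\cup S_{j+1})>\Phi(S_{j+1})$. Accordingly, replace $S_j$ by the intersection or $S_{j+1}$ by the union. Neither replacement enlarges any difference $S_{l+1}\setminus S_l$.
3. Otherwise each step of the route adds exactly one vertex, and $k\le n$. The set $S$ of least potential is interior, so it has a profitable removal and a profitable addition. If $S$ is not tipping, some profitable removal of $d$ and addition of $u$ do not clash. Replace $S$ by the three sets $S-d,\ S-d+u,\ S+u$, all of higher potential.

Each step produces a route with a higher score. A route with no available step contains a tipping state. Hence the problem is in PLS.

**Hardness.** The following problem is PLS-complete [Schäffer and Yannakakis 1991]: given a graph on $2k$ vertices with nonnegative weights, find a bisection whose cut weight cannot be reduced by swapping two vertices. Let $B$ exceed the total weight, and put

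$$\Phi(S)=B(|S|-k)^2-\mathrm{cut}(S).$$

Up to a constant, this is the potential of a uniform network in which each pair has its original weight plus $B$.

If $|S|>k$, exactly the additions are profitable. If $|S|<k$, exactly the removals are. If $|S|=k$, all moves are. The only equilibria are therefore $\emptyset$ and $V$. Two profitable moves in the same direction never clash. So a tipping state is a bisection at which every addition clashes with every removal, and no swap reduces its cut. □

### A.3 Proof of Theorem 4.4

Hardness follows from Lemma 6.1 and Proposition 6.5, with any extra parties excluded by the Type 1 term. We prove membership here.

Call a statement about the answers *enforceable* if, whenever it is false, polynomially many further queries expose an inconsistency. Suppose $J(t)$ can be checked in polynomial time with queries, and that $J(0)$ and every implication $J(t)\Rightarrow J(t+1)$ are enforceable. Then binary search shows that $J(T)$ is enforceable for any $T$ of polynomial length. We may therefore argue by induction.

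Let $f$ make the first profitable move in a fixed order, and fix equilibria. By induction, the following are enforceable:

- $A(f,S,t)=S$ if $S$ is an equilibrium;
- $A(f,f(S),t)=A(f,S,t+1)$;
- $A(f,S,t)$ is an equilibrium or a state of potential at least $\Phi(S)+t$.

Let $E,E'$ be the given equilibria, let $T$ exceed $\max\Phi-\min\Phi$, and put $\chi(S)=[A(f,S,T)=E]$. It follows that these statements are enforceable:

$$\chi(f(S))=\chi(S),\qquad \chi(S)=[S=E]\ \text{ for every equilibrium }S.\tag{2}$$

A *configuration* consists of a path of states $Y_0,\dots,Y_k$ with $k\le2mn$, and states $Z_0,\dots,Z_k$. Initially the path goes from $E$ to $E'$ and $Z_j=Y_j$. Define a polynomial-time step $C$ as follows.

1. If some $Z_j$ is not an equilibrium, replace it by $f(Z_j)$.
2. Otherwise find $j$ such that exactly one of $Z_j,Z_{j+1}$ equals $E$. Name the states $Y_j,Y_{j+1}$ as $S,S'$ with $\Phi(S)<\Phi(S')$. If $S$ is tipping, halt with output $S$. If not, its non-clashing graph is connected. This gives a path from $S'$ to $f(S)$ of at most $2mn$ steps, through states of potential greater than $\Phi(S)$. Adopt this path and reset each $Z_j$ to $Y_j$.

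Halted configurations, and those on which the step is undefined, are fixed by $C$. Consider the invariant

$$\chi(Y_0)\ne\chi(Y_k)\quad\text{and}\quad \chi(Z_j)=\chi(Y_j)\text{ for all }j.$$

By (2), it is enforceable that the invariant holds initially, guarantees the index $j$ in step 2, and is preserved. Each non-halting step increases $(\min_j\Phi(Y_j),\sum_j\Phi(Z_j))$ lexicographically. Encode this pair as a nonnegative integer below some $T'$ of polynomial length.

By induction, it is enforceable that the claimed $t$-th iterate of $C$ has halted with a tipping state, or satisfies the invariant and has code at least $t$. The query for $t=T'$ thus gives a tipping state or leads to an inconsistency. □

### A.4 Proof of Lemma 5.1

By padding, assume that the algorithm asks exactly $q\geq1$ queries, all answers have $\ell$ bits, and all query times are at most $L\ge1$. Let $M=2^{\ell q}$. Read a list of $q$ answers as a number below $M$, with the first entry most significant.

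A list $\tau$ determines the queries $(C_k,w_k,t_k)$ that the algorithm asks when it receives those answers. Query $k$ depends only on the first $k-1$ entries. For the extra value $\tau=M$, use the queries of $\tau=0$.

**The forest.** The non-root nodes are the triples $(\tau,t,r)$ with $0\le\tau\le M$, $0\le t\le L$ and $0\le r<M$.

- For $t<L$, the parent is $(\tau,t+1,r^*)$, where $r_k^*=C_k(r_k)$ if $t<t_k$ and $r_k^*=r_k$ otherwise.
- For $t=L$, the parent is $o_1$ if $\tau\le r$ and $o_0$ otherwise.

The depth is $L+1-t$. Write $g_\tau=(\tau,0,(w_1,\dots,w_q))$.

**Rungs.** An *outer rung* is a pair $\{(0,t,r),o_1\}$ or $\{(M,t,r),o_0\}$. An *inner rung* is a pair $\{(\tau,t,r),(\tau+1,t,r')\}$ such that:

1. the answers $r_k$ to the queries $(C_k,w_k,\min(t,t_k))$ of $\tau$ are consistent;
2. $r$ and $r'$ agree in their first $d$ entries, where $d$ is the first entry in which $\tau$ and $\tau+1$ differ. We put $d=0$ if $\tau+1=M$.

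The first $d$ queries of $\tau$ and $\tau+1$ coincide. Hence $\{g_\tau,g_{\tau+1}\}$ is an inner rung.

If $t<L$, the parents of an inner rung form an inner rung. Condition 2 is preserved because the first $d$ queries coincide. For condition 1, note that entries with the same $(C,w)$ and time $t$ have equal values. Those that advance all receive $C$ of that common value, and no other entry has time greater than $t$.

Now let $t=L$. If $\tau+1<M$, its entries after position $d$ are zero, so $\tau+1\le r'$ iff $\tau+1\le r$. If $\tau+1=M$, both inequalities fail. The two parents are therefore equal unless $r=\tau$. In that case $\tau$ is a consistent list of answers to its own queries, and it yields a solution.

**Ranks and midpoints.** Put $G=2L+2$, and use the first applicable row.

| Pair $\{u,v\}$ | Rank | Midpoint |
|---|---|---|
| link | 0 | not needed |
| rung, or $h(v)>h(u)$ and $\{u,p(v)\}$ is a rung | $h(u)+h(v)$ | parent of a deepest endpoint |
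| $\{g_\tau,o_0\}$ with $\tau<M$ | $G+M-\tau$ | $g_{\tau+1}$ |
| $\{o_1,o_0\}$ | $G+M+1$ | $g_0$ |
| any other pair | $G+M+1+h(u)+h(v)$ | parent of a deepest endpoint |

In row 2, one new pair is a link. The other is a link or a row 2 pair of smaller total depth, except for an inner rung with $t=L$ and $r=\tau$, which yields a solution.

In rows 3 and 4, one new pair is a rung. The other is the next pair in the sequence $\{g_0,o_0\},\dots,\{g_M,o_0\}$, whose last member is a rung. In row 5, one new pair is a link and the other has smaller total depth. So (1) holds in these three rows. □

### A.5 Proof of Lemma 5.2

Let $P$ bound all ranks, and put $N=3P+3+3(L+1)$.

- A node $u$ is *alive* at time $s$ if $s+3h(u)\le N$. All nodes are alive through time $3P+3$, and only the roots are alive after time $N-3$.
- A pair is *open* at time $s$ if it is a link or $s+3\rho\le3P+3$. All pairs are open through time 3, and only links are open after time $3P$.

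A token is a pair $(t,u)$ with $t\ge1$ and $u$ alive at $t$. Consider tokens $(t,u)$ and $(t',v)$ of different parts, with $t<t'$. They are compatible if $\{u,v\}$ is open at time $t$ when $t'-t\equiv1\pmod 3$, and at time $t+1$ when $t'-t\equiv2$. This gives (T4) and the first part of (T5).

Let $x=(t,u)$. If $t\ge N-1$, then $u$ is a root. Give both $\mathrm{succ}$ and $\mathrm{med}$ the node $u$ and the times in (T1). Since the two roots do not form a link, all claims about $x$ follow.

Suppose $t\le N-2$. For $s\in\{t+1,t+2\}$, let $u_s=u$ if $u$ is alive at $s$, and $u_s=p(u)$ otherwise. Then $u_s$ is alive at $s$ and linked to $u$. Put $\mathrm{succ}(x)=(t+1,u_{t+1})$.

For (T2), let $(t',v)$ be the later token, so $\{u,v\}$ is open at $t+1$. If $u_{t+1}=u$, this is exactly the required condition. Otherwise $t+1>3P+3$, so $\{u,v\}$ is a link. Since $v$ outlives $u$, we have $v=p(u)=u_{t+1}$, and the claim follows.

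Put $\mathrm{med}(x,y)=(t+2,z)$, where $z=u_{t+2}$ except in two cases. In both, $y=(t',v)$ is a later token of part $i+1$ compatible with $x$.

- If $u\ne v$ form a link, let $z$ be the one of smaller depth. Its child is alive at $t$, so $z$ is alive at $t+2$. It is linked to both $u$ and $v$.
- If $\rho(u,v)>0$ and (1) holds, let $z=\mu(u,v)$. The pair $\{u,v\}$ is open at $t$, so $t\le3P$ and $z$ is alive at $t+2$. By (1), both $\{u,z\}$ and $\{z,v\}$ are open through time $t+3$. Compatibility with $x$ is tested at $t+1$. Compatibility with $y$ is tested at $t+1$ if $t'=t+1$, and at $t+3$ otherwise.

In both cases $\mathrm{med}(x,y)$ is compatible with $x$ and $y$. The default choice is always compatible with $x$, and also with $y$ when $u=v$. In the only remaining case of (T3), condition (1) fails and we obtain a solution. Finally, the node of $\mathrm{succ}(x)$ is linked to $u$, so taking $y=\mathrm{succ}(x)$ completes (T1). □

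### A.6 Proof of Lemma 6.1

Insert one-input gates on both sides of each OR gate, so that no two three-valued vertices interact. A requirement $X\Rightarrow Y$ contributes $XY-X$. On proper states, every term of Types 2–4 is then a sum of single-vertex functions and nonnegative multiples of products

$$xy,\qquad x\,[g=\alpha],\qquad x\,[g\ne\alpha].$$

Here $x,y$ are literals of Boolean vertices, and $g$ is a three-valued vertex, which uses parties 0, 1 and 2.

A literal has *encoding* $(\alpha,\gamma)$ if party $\alpha$ means true and party $\gamma\ne\alpha$ means false. Negation reverses the encoding. Put $\bar\alpha=\alpha+1\bmod 3$ in the three-party case, and $\bar\alpha=3$ in the uniform four-party case.

- Suppose the encodings of $x$ and $y$ agree in a coordinate. A unit edge for that party contributes $xy$ or $(1-x)(1-y)$. A uniform unit edge contributes one of these or their sum.
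- If $x$ has encoding $(\alpha,\bar\alpha)$, a unit edge to $g$ contributes $x[g=\alpha]$. If it has encoding $(\bar\alpha,\alpha)$, the edge contributes $(1-x)[g=\alpha]$. With three parties we give this edge weight only for $\alpha$. With four parties a uniform edge works, because $g$ does not use party 3.

Each contribution is once or twice the corresponding product, plus single-vertex functions. After doubling all coefficients, we can therefore realize the products with nonnegative integer weights and absorb the rest into the biases.

It remains to choose encodings. Give all variables of slot $j$ the encoding $(j,\bar\jmath)$. This handles the products within a slot and the products $c_{j,b}[\sigma=j]$ in $W$.

Any two encodings are joined by a chain of bounded length in which consecutive encodings agree in a coordinate. For three parties use the cycle

$$(0,1),\ (0,2),\ (1,2),\ (1,0),\ (2,0),\ (2,1).$$

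Every encoding involving party 3 agrees in a coordinate with a member of this cycle. Inserting one-input gates along each wire thus provides whatever encodings its ends need. We do this before defining the preferences.

Finally, arrange that each sensor interacts with at most one variable, and choose its encoding to suit that variable. Insert one-input sensors along the wires between sensors in the same way, placing their terms immediately before that of the sensor they feed. Realize Type 1 by a bias penalty exceeding the range of the rest of the potential over all states. □

### A.7 Proofs of Lemmas 6.2 and 6.3

We work with the potential before tie-breaking. A profitable move does not decrease it, and a strict increase survives tie-breaking. Two moves of the same vertex never clash, so we only compare moves of different vertices.

**Lemma 6.2.** Take the first applicable case.

*The state is not proper.* Move an offending vertex to an intended party. No profitable move lowers the Type 1 term, so making both moves raises it.

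*The state is not legal.* Switch off the first variable with a violated requirement. This raises its Type 2 term to 0 and affects no earlier term. All earlier terms are at their maxima, so any other profitable move leaves them there. Making both moves increases the potential.

From now on the state is proper and legal, and profitable moves preserve this. Flipping a sensor increases the potential if the sensor is incorrect and decreases it otherwise, because its own term is the first to change. A move that raises $W$ does not clash with a sensor move.

*A block other than block $\sigma$ has a sensor that is on.* Let $g$ be the first such sensor in that block. All earlier sensors of the block are off and correct, and $g$ is incorrect. A profitable selector move raises $W$. Any other profitable move leaves $g$ incorrect, so switching off $g$ afterwards gives a strict increase. Thus switching off $g$ is universal.

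*Block $\sigma$ has an incorrect sensor.* Let $g$ be the first one. The other two blocks are off, have no profitable sensor moves, and contribute zero whatever the variables do. Consider another profitable move that leaves $W$ unchanged, and look at the mover's own term or force term in block $\sigma$.

If that term comes after the term of $g$, then the term of $g$ is the first to change under both moves, and it rises. If it comes before, the mover is a variable, since the earlier sensors are correct. Its force term expresses a strict ranking, so the move changes it and must raise it. This is also the first change under both moves. Thus flipping $g$ is universal. □

**Lemma 6.3.** At a regular state no sensor move is profitable, and the inactive blocks contribute zero. For a proper and legal move that preserves $W$, the first term to change is the mover's force term. This gives the description of the profitable moves.

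If (C1) fails, the result of both moves is legal. If both are minor, the first term to change is the earlier force term, which rises. A major move either changes the selector or switches on a register bit of the active slot. Its increase of $W$ survives any other profitable move except as in (C2). □

### A.8 Proof of Lemma 6.4

Minor moves can clash only through (C1). A variable at its favourite value has no minor move. Take the first applicable case below. None of the moves chosen changes a key or register bit in $H$.

**(a) A slot outside $H$ is not ready and has its key on.** If one of its register bits is on, the slot is inactive. Switch that bit off, which is safe because nothing requires it. Otherwise switch the key off. Only the register bits of this slot require the key, and no minor move switches them on.

From now on, the kept slots are exactly the ready slots and those in $H$. Their tokens are pairwise compatible, so $O_j$ is wanted for every kept slot $j$.

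**(b) A slot that is not kept has its presence bit on.** Switch it off. Only the key requires it, and the key is off and prefers to stay off.

From now on, all wanted literals are true. No minor move falsifies one: data in $H$ are locked, and the other variables concerned have their favourite values.

**(c) A wanted gate does not have its favourite value.** Move the first such gate to that value. Its requirements concern wanted literals and earlier wanted gates. These hold, and no minor move falsifies them. The gate is on afterwards, so its move falsifies no requirement.

**(d) An unwanted gate is on.** Switch off the last such gate. All later gates have their favourite values, so they neither require it nor have minor moves. A key that is on, or prefers to be on, belongs to a kept slot. The gate it requires is therefore wanted, and is not this one.

From now on, all gates have their favourite values. They require only wanted literals and gates, and have no minor moves.

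**(e) An inactive slot outside $H$ is not ready.** Its key and register bits are off and prefer to stay off, and its data literals are unwanted. Change a data bit that differs from the target.

**(f) A ready slot $j$ is not full.** If $e_j=0$, set it to 1, which is safe because $\neg e_j$ is unwanted. Otherwise, if the key is off, switch it on. Otherwise switch on a missing register bit whose time bit is 1. In the last two cases, all requirements hold and concern variables at their favourite values, and the move falsifies no requirement.

Each case gives a legal minor move that clashes with no minor move. If no case applies, the second alternative of the lemma holds. □

### A.9 Proof of Proposition 6.5

For each of the two tokens $x$ of time $N$, define a state $E_x$. The active slot holds $x$, the other slots are ready, all three are full, all presence bits are 1, all gates have their favourite values, and all sensors are correct. This state is computable in polynomial time, and it is regular by (T1).

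The state $E_x$ has no major move. A variable that is not at its favourite value is locked data, a key required by its register, an active register bit, or a register bit whose time bit is 0. None of these has a minor move. Hence $E_x$ is an equilibrium.

Now let $S$ be any other state. We show that $S$ has a profitable move, and that it is not tipping unless it yields a solution. By Lemma 6.2 we may assume that $S$ is regular. Let $i$ be its active slot.

If $R_i=0$ and $i\ne0$, moving the selector to 0 is universal, since afterwards $W\ge0>-i$ whatever other move is made. If $R_i>0$ and slot $i$ is not full, switching on a missing register bit is universal, since neither the key nor the data can legally change. Two situations remain:

- **(I)** slot $i$ is full and holds a token $x$ of time $t$;
- **(II)** $i=0$ and $R_0=0$.

Call a slot an *exit* if moving the selector to it is profitable. An exit has a positive register, so its key is on. In (I) its register is at least $t$, so its token is later than $x$, and it is compatible with $x$. Conversely, a full inactive slot is an exit in (II), and also in (I) if its token is later than $x$.

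**Case 1: there is no major move.** In (I) put $H=\{i\}$, and in (II) put $H=\emptyset$. Lemma 6.4 applies by (T1) and (T4), respectively. Its first alternative gives a universal move. In its second, slot $i+1$ is ready and full but is not an exit. This forces (I) with $t=N$, and then $S=E_x$, which we excluded.

**Case 2: some exit is ready.** Its register bits prefer to be on, so (C2) cannot occur for it. Moving the selector there is universal.

**Case 3: there is a major move, but no exit is ready.** Fix a major move. Either it moves the selector to an exit $j$, or we are in (II) and it switches on a register bit of slot $j=0$. In both cases slot $j$ has its key on and is not ready. Put $H=\{i,j\}$ in (I), and $H=\{j\}$ in (II).

We check the compatibility hypothesis of Lemma 6.4. In (II), ready tokens have time at most 2, so (T4) applies. In (I), slot $j$ holds a later token $y$ compatible with $x$. Since $j$ is not ready, (T5) gives $t\le N-2$. If the third slot is ready, its token is compatible with $x$ by (T1). It is compatible with $y$ by (T2) if $j=i+2$. If $j=i+1$, it is compatible with $y$ by (T3), unless $(x,y)$ yields a solution.

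So suppose that $S$ does not yield a solution in this way, and apply Lemma 6.4. Some inactive slot lies outside $H$. Under the second alternative it would be ready and full, and hence a ready exit, contrary to this case. The first alternative therefore holds.

We obtain a minor move that clashes with no minor move. It changes no key or register bit of slot $j$, and the data of slot $j$ are locked. By Lemma 6.3 it does not clash with the major move we fixed. By the same lemma, major moves do not clash with each other. The graph of non-clashing profitable moves is thus connected, and $S$ is not tipping. □
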